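# Tight Bounds on the Resolution of Algorithm Configurators for Global Mutation Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithm configurators provably tune the mutation rate $\chi/n$ of the (1+1) EA for Ridge and LeadingOnes when $\chi$ is restricted to a grid of constant width. We ask how fine the grid must be for an arbitrary function, and how small a difference in $\chi$ a configurator can notice at all. The answer is governed by the number $L$ of fitness values and depends only polylogarithmically on the cutoff time $\kappa$. For $L\ge n$ it is given by a quantity $R$ of order at most $\sqrt L\,(\log\kappa)^{3/2}/\log\log\kappa$.

We prove that, on every function with $L$ values, changing $\chi$ by $\delta$ changes the distribution of the entire fitness trace by $O(\delta R)$ in total variation. Hence $O(R)$ grid points, and $O(R)$ runs, suffice to tune to constant accuracy for any bounded performance metric and any shape of the configuration landscape. These bounds are tight, including the logarithmic factors, for $L^{200}\le\kappa\le 2^{n^{1/6}}$. In this range we construct functions that are likely to be solved only if $\chi$ lies in a window of width $O(1/R)$. On them, every configurator based on optimisation time needs $\Omega(R)$ runs.

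## 1 Introduction

The parameters of search heuristics are increasingly chosen by algorithm configurators such as ParamILS [9]. ParamILS replaces the range of a real parameter by a finite grid, so the user has to choose a resolution before tuning begins. A coarse grid may miss all good values. On a very fine grid, comparing neighbouring values yields almost no information.

Hall, Oliveto and Sudholt [6] analysed the tuning of one such parameter, the value $\chi$ in the mutation rate $\chi/n$ of the (1+1) EA. They proved that the configurator ParamRLS finds the best value on any grid of constant width for Ridge, and on a grid of width $1/10$ for LeadingOnes. They also remarked that nearby values of $\chi$ are difficult to tell apart. Later work reduced the number of comparisons on approximately unimodal landscapes, again for a given grid [7].

Beyond these benchmarks, the choice of rate can decide between polynomial and superpolynomial runtime [4, 10]. Kelley [11] showed that the optimal values of $\chi$ are dense in $[1,\infty)$, so no fixed grid contains them all. Wang [17] studied the sign of the derivative of the expected runtime with respect to $\chi$ on OneMax and other linear functions.

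None of these results limits how quickly performance can change with $\chi$ on a general function. The only such estimate that we know is elementary. Each iteration carries constant Fisher information about $\chi$, so $\kappa$ iterations cannot resolve differences much below $\kappa^{-1/2}$. This suggests that long runs call for much finer grids. Indeed, the algorithm may spend almost all of its time making accepted moves on plateaus. These moves depend on $\chi$, and the function can react to where they lead.

In this paper we show that plateaus can be exploited in this way only to a logarithmic extent, and we determine that extent. For functions with $L\ge n$ values and $L^{200}\le\kappa\le2^{n^{1/6}}$, the smallest detectable difference in $\chi$ is

$$\Theta\!\left(\frac{\log\log\kappa}{\sqrt L\,(\log\kappa)^{3/2}}\right).$$

Its reciprocal is the order of the discretisation factor needed in the worst case. It is also the worst-case number of runs needed to tune with the optimisation time metric. The upper bounds hold for all $L$ and $\kappa$. For the two metrics of [6], they also hold when $L$ merely bounds the expected number of improvements. For example, with $O(n)$ fitness values and any polynomial cutoff time, about $\sqrt n\log^{3/2}n/\log\log n$ grid points always suffice.

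Our upper bound uses a principle from stochastic thermodynamics: the response of a Markov process to a symmetric change of its rates is limited by its dissipation. This was proposed by Ptaszyński, Aslyamov and Esposito [14], and finite-time versions were proved in [1, 12, 15]. Lemma 2 is a discrete-time counterpart of those inequalities, and we claim no novelty for the principle. The step specific to our setting is Lemma 3, which shows that an elitist algorithm can dissipate only a logarithmic amount per improvement. A different entropy argument for the (1+1) EA appears in [13]. Our lower bound uses long paths [8] and borrows from Bennett [2] the idea of driving a reversible walk by entropy and paying at erasure. The proofs of the lemmas are given in the appendix.

## 2 Preliminaries

### 2.1 The Algorithm Configuration Problem

We tune $\chi\in[\chi_0,\phi]$, where $\phi$ is an integer and $0<\chi_0<\phi$ are constants. The constant $C$, all implicit constants, and the meaning of "large enough $n$" depend only on $\chi_0$ and $\phi$. A *discretisation factor* $d\in\mathbb N$ defines the grid $\Gamma_d=\{j/d: j\in\mathbb N\}\cap[\chi_0,\phi]$.

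Runs are independent and last $\kappa$ iterations. The *Best fitness* metric compares runs by their final fitness and breaks ties by the time of the last improvement. The *Optimisation time* metric reports the time at which an optimum was found. If none was found, it reports $\kappa$ times a penalty constant that is at least 1.

More generally, a *cost* assigns a number in $[0,1]$ to the record of a run, defined in Section 2.4. An example is the Optimisation time metric divided by its value on a timeout, which we call the *normalised optimisation time*. A configuration is *$\varepsilon$-optimal* if its expected cost is within $\varepsilon$ of the minimum over the whole interval $[\chi_0,\phi]$.

### 2.2 The Configurator: ParamRLS

ParamRLS [6] maintains an active value in $\Gamma_d$. It proposes a step of $\pm1/d$ with a random sign and rejects proposals outside the grid. Otherwise it runs both values $r$ times and keeps the winner under the chosen metric, breaking remaining ties uniformly. We only use that this comparison treats the two values symmetrically. *Blind ParamRLS* decides every comparison by a fair coin.

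### 2.3 The Target Algorithm: The (1+1) EA

Let $n\ge2\phi$ and $p=\chi/n$. The (1+1) EA maximises $f:\{0,1\}^n\to\mathbb R$, starting from a point $x_0$ whose distribution does not depend on $\chi$. From $x$ it creates $y$ with probability
$$q(x,y)=p^{H(x,y)}(1-p)^{n-H(x,y)},$$
where $H$ is the Hamming distance. It moves to $y$ if $f(y)\ge f(x)$. An iteration is an *improvement* if the fitness strictly increases.

We denote the transition matrix by $P$. The function $q$ is symmetric, and
$$P(x,x)\ge(1-p)^n\ge\beta:=4^{-\phi}.$$

### 2.4 Problem Classes

Let $L\ge1$ be an integer. We treat two settings.

- **(A)** The function $f$ takes at most $L$ values. The *record* of a run is $(f(x_0),\dots,f(x_\kappa),x_\kappa)$.
- **(B)** The function $f$ is arbitrary, and for every $\chi\in[\chi_0,\phi]$ the expected number of improvements within $\kappa$ iterations is at most $L$. The *record* consists of the times of all improvements and the point $x_\kappa$.

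In either setting the record determines both metrics. With $\operatorname{Ent}$ denoting Shannon entropy in nats, let

$$D=n\ln2-\operatorname{Ent}(x_0),\qquad \rho=16+\frac\kappa L,\qquad R=\sqrt{D+L\ln\rho}\;\cdot\frac{\ln\rho}{\ln\ln\rho}.$$

If $x_0$ is uniform or $L\ge n$, then $R=\Theta(\sqrt L\,(\ln\rho)^{3/2}/\ln\ln\rho)$.

## 3 Tuning the (1+1) EA for Arbitrary Functions

### 3.1 Analysis of Small Changes in the Mutation Rate

**Theorem 1.** *In setting (A) or (B), let $\chi,\chi'\in[\chi_0,\phi]$. The joint distributions of the records of $r$ independent runs under $\chi$ and under $\chi'$ have total variation distance at most $C\sqrt r\,R\,|\chi-\chi'|$.*

We treat both settings together. Put $\ell(x)=f(x)$ in (A) and $\ell(x)=1$ in (B). The *history* at time $t$ is $G_t=(\ell(x_0),g_1,\dots,g_t)$. Here $g_s=\ell(x_s)$ if iteration $s$ is an improvement, and $g_s=\bot$ otherwise. Then $Z_t=(G_t,x_t)$ is a Markov chain, and $Z_\kappa$ is equivalent to the record.

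Let $\mu_t$ be the distribution of $Z_t$. Its support does not depend on $\chi$. On that support define $s_t=\partial_\chi\ln\mu_t$, and let $I_t=\operatorname E[s_t(Z_t)^2]$ be the Fisher information. For $x\ne y$ put

$$\sigma(x,y)=\partial_\chi\ln q(x,y)=\frac{H(x,y)-\chi}{\chi(1-p)}.$$

For a time $t$ and a history $g$, define the flow and its imbalance by

$$J(x,y)=\mu_t(g,x)P(x,y),\qquad \psi(x,y)=\frac{(J(x,y)-J(y,x))^2}{J(x,y)+J(y,x)},$$

with $0/0=0$. We write $\sum^*$ for the sum over all $t<\kappa$, all histories $g$ at time $t$, and all unordered pairs $\{x,y\}$ with $x\ne y$. Up to normalisation, $\sum^*\psi$ is what physicists call the pseudo-entropy production [16].

**Lemma 2.** $I_\kappa\le\beta^{-1}\sum^*\sigma^2\psi$.

The intuition is that changing $\chi$ scales both directions of a plateau move by the same factor. If the two flows are balanced, this has no effect on the distribution, however often the move is made.

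**Lemma 3.** $\sum^*\psi\le L+2\beta^{-1}(D+2L\ln\rho)$.

Unbalanced flows on a plateau increase the entropy of $Z_t$, which never decreases. There is little room for such an increase, because the history has low entropy.

*Proof of Theorem 1.* For $x\neq y$ we have $|\sigma(x,y)|=O(H(x,y))$. Let $k=\lceil c\ln\rho/\ln\ln\rho\rceil$ for a large constant $c$. The probability of flipping exactly $j$ bits is at most $\phi^j/j!$, and
$$\sum_{j>k}j^2\frac{\phi^j}{j!}\le\sum_{j>k}\Big(\frac{4e\phi}{j}\Big)^j\le k^{-k/2}\le\frac1\rho .$$
For pairs at distance greater than $k$ we use $\psi(x,y)\le J(x,y)+J(y,x)$. This gives
$$\sum\nolimits^*H^2\psi\le k^2\sum\nolimits^*\psi+\kappa/\rho .$$
Since $\kappa/\rho\le L$, Lemmas 2 and 3 yield $I_\kappa=O(R^2)$ for every $\chi\in[\chi_0,\phi]$.

Let $\nu$ be the joint distribution of $r$ records. Its Fisher information is $rI_\kappa$, so the Cauchy–Schwarz inequality gives $\sum|\partial_\chi\nu|\le\sqrt{rI_\kappa}$. Integrating from $\chi$ to $\chi'$ proves the claim. ∎

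### 3.2 Analysis of the Discretisation Factor and the Tuning Budget

**Theorem 4.** *In setting (A) or (B), let $0<\varepsilon,\eta\le1/2$.*

1. *If $d\ge CR/\varepsilon$, then for every cost the grid $\Gamma_d$ contains an $\varepsilon$-optimal configuration.*
2. *For every cost, a configurator that knows $R$ can return an $\varepsilon$-optimal configuration with probability at least $1-\eta$, using $O(R\,\varepsilon^{-3}\ln(1/\eta))$ runs.*
3. *Under either metric, the sequence of active values in the first $T$ comparisons of ParamRLS is within total variation distance $O(R\sqrt{rT}/d)$ of that of blind ParamRLS.*

*Proof.* For the first claim, round an optimal $\chi$ up to the grid and apply Theorem 1.

For the second, take $d=\lceil2CR/\varepsilon\rceil$. Median elimination [5] finds an $(\varepsilon/2)$-optimal one among $K$ distributions on $[0,1]$ with probability at least $1-\eta$, using $O(K\varepsilon^{-2}\ln(1/\eta))$ samples. Apply it to the $K=O(R/\varepsilon)$ grid values.

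For the third, a value compared with itself wins with probability $1/2$. By Theorem 1, a comparison of neighbours therefore has bias at most $\delta=C\sqrt rR/d$. Its outcome has Kullback–Leibler divergence at most $4\delta^2$ from a fair coin, whatever happened before. The chain rule and Pinsker's inequality give a total variation distance of at most $\sqrt{2T}\,\delta$. ∎

LeadingOnes already attains Theorem 1 up to logarithmic factors. Under uniform initialisation, its optimisation time is distributed as $\sum_{i=0}^{n-1}X_iY_i$ [3]. All these variables are independent, the $X_i$ are uniform on $\{0,1\}$, and $Y_i$ is geometric with parameter $p(1-p)^i$. For $\chi\in[1/4,1/2]$ the variance is $O(n^3)$, and the derivative of the mean is
$$\frac12\sum_{i=0}^{n-1}\frac{i/(n-\chi)-1/\chi}{p(1-p)^i}\le-n^2 .$$
By Chebyshev's inequality, a cutoff time of $O(n^2)$ separates two such rates at distance $C/\sqrt n$ with probability $0.9$. Thus, at polynomial cutoff times, no function with $O(n)$ values resolves $\chi$ more finely than LeadingOnes by more than a polylogarithmic factor.

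## 4 Tuning the (1+1) EA for Tally

We now show that the logarithmic factors are necessary. Throughout this section, $n$ is large enough and

$$n\le L,\qquad L^{200}\le\kappa\le2^{n^{1/6}}.$$

As for Ridge in [6], the (1+1) EA starts at $0^n$. Hence $R=\Theta(\sqrt L\,(\ln\kappa)^{3/2}/\ln\ln\kappa)$.

**Theorem 5.** *For every $\chi^*\in[\chi_0,\phi]$ there is a function $\mathrm{Tally}_{\chi^*}$ with at most $L$ values that has the following properties.*

1. *With $\chi=\chi^*$, an optimum is found within $\kappa/n$ iterations with probability at least $0.9$.*
2. *With any other $\chi\in[\chi_0,\phi]$, an optimum is found within $\kappa$ iterations with probability at most*
$$\frac{C}{R^2(\chi-\chi^*)^2}+\frac CR .$$

In particular, Theorem 1 is tight for $r=1$.

### 4.1 Analysis of the (1+1) EA on Tally

The function makes the algorithm descend a binary tree of depth $N=\Theta(\log\kappa)$ that lies within a single plateau. The branching pushes the walk downwards without any change in fitness. Each step is of one of two kinds, and the odds between them vary like $\chi^{\Theta(k)}$, where $k=\Theta(\log\kappa/\log\log\kappa)$. A counter tallies the steps of the second kind. On the next plateau the algorithm has to find its way back to the root. After $Q=\Theta(L)$ such rounds, the tally determines $\chi$ near $\chi^*$ to within about $1/(k\sqrt{QN})$.

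**Parameters.** Let

$$b=\Big\lfloor\frac{\ln\kappa}{5.5\ln n}\Big\rfloor,\quad \Lambda=b\ln n,\quad k=\Big\lfloor\frac{\Lambda}{2\ln\Lambda}\Big\rfloor,\quad N=\lceil b\log_2n\rceil,\quad Q=\Big\lfloor\frac{L-3}2\Big\rfloor .$$

Our assumptions imply $b\ge36$, $\Lambda=\Theta(\ln\kappa)$ and $\Lambda\le n^{1/6}$. It follows that

$$n^{5.5b}\le\kappa\le n^{5.7b},\quad L\le n^{0.03b},\quad k\ge3b,\quad QNk^2=\Theta(R^2),\quad R\le L. \tag{1}$$

**The gate.** Let $\lambda=p/(1-p)$. The *gate* is a block of $2a+k$ bits that contains either $a$ or $a+k$ ones. Apart from a factor $(1-p)^{2a+k}$, mutation preserves its number of ones with probability $A_0$ and switches to the other permitted number with probability $A_1$, where

$$A_0=\sum_{j\ge0}\binom aj\binom{a+k}j\lambda^{2j},\qquad A_1=\sum_{j\ge0}\binom aj\binom{a+k}{j+k}\lambda^{2j+k}.$$

By complementation, these expressions are the same for both permitted numbers. Put $\theta(\chi)=A_1/(A_1+\lambda^bA_0)$.

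**Lemma 6.** *There is an integer $a\in[k,n/4]$ such that, for all $\chi\in[\chi_0,\phi]$,*
$$|\theta(\chi)-\theta(\chi^*)|=\Omega(\min\{1,\,k|\chi-\chi^*|\}).$$

We fix this $a$ and write $\theta^*=\theta(\chi^*)$.

**States.** A state consists of three integer counters $(u,v,w)$ with $|u|,|v|\le\kappa$. Its *depth* is $h=u+v-w$. The permitted states and their fitness values are as follows, where $0\le i<Q$.

| Kind | Condition | Fitness |
|---|---|---|
| descending | $w=iN$ and $0\le h<N$ | $2i$ |
| returning | $u+v=(i+1)N$ and $0<h\le N$ | $2i+1$ |
| terminal | $u+v=w=QN$ | $2Q+1$ if $\lvert v-\theta^*QN\rvert\le4\sqrt{QN}$, otherwise $2Q$ |

**Encoding.** Take strings $e_{-\kappa},\dots,e_\kappa$ of a common length $O(\log\kappa)$, such that consecutive strings have Hamming distance 1 and all other pairs have distance at least 2. Long paths [8] provide such a sequence. A *word* for the state $(u,v,w)$ is any concatenation

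$$e_ue_ue_u\;\;e_ve_ve_v\;\;e_we_we_w\;\;(u\bmod2)\;\;\tau,\qquad \tau\in\{01,10\}^h(00)^{N-h}.$$

All words have the same length $m=O(\ln\kappa)=O(n^{1/6})$. A bit string *encodes* the state if it consists of three parts:

- a word for the state, with each symbol repeated $b$ times;
- a gate with $a$ ones if $v$ is even, and $a+k$ ones if $v$ is odd;
- zeros in all remaining positions.

The first two parts use at most $n/2+o(n)$ bits. A string that encodes a permitted state receives the fitness of that state. All other strings have fitness $-1$. There are thus at most $2Q+3\le L$ values. Finally, we XOR the argument with a fixed encoding of $(0,0,0)$, so that $0^n$ represents this state. This defines $\mathrm{Tally}_{\chi^*}$.

**The ideal chain.** Put

$$\pi_u=(1-p)^n\lambda^{5b}A_0,\qquad\pi_v=(1-p)^n\lambda^{4b}A_1,\qquad\pi_w=(1-p)^n\lambda^{4b}A_0 .$$

The *ideal chain* starts at $(0,0,0)$ and has no bounds on $u$ and $v$. In each iteration it makes at most one of the following moves.

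- In a descending state, $u$ or $v$ increases by 1 with probability $2\pi_u$ or $2\pi_v$, respectively. If $h>0$, then $u$ or $v$ decreases by 1 with probability $\pi_u$ or $\pi_v$, respectively.
- In a returning state, $w$ increases by 1 with probability $\pi_w$. If $h<N$, it decreases by 1 with probability $2\pi_w$.

Terminal states are absorbing.

**Lemma 7.** *For every $\chi\in[\chi_0,\phi]$, the counters of the (1+1) EA can be coupled with the ideal chain so that they agree during the first $\kappa$ iterations with probability at least $1-1/L$.*

**Lemma 8.** *The ideal chain reaches a terminal state in expected time at most $\kappa/n^2$. The final value $V$ of its counter $v$ has mean $\theta(\chi)QN$ and variance at most $QN$.*

*Proof of Theorem 5.* Let $\chi=\chi^*$. By Lemma 8 and the inequalities of Markov and Chebyshev, the ideal chain reaches an optimal state within $\kappa/n$ iterations with probability at least $1-1/n-1/16$. Lemma 7 gives the first claim.

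For another $\chi$, put $\Delta=|\theta(\chi)-\theta^*|$. If $\Delta\sqrt{QN}\ge8$, then $V$ lies in the optimal window only if it deviates from its mean by at least $\Delta QN/2$. This has probability at most $4/(\Delta^2QN)$. Hence the bound $64/(\Delta^2QN)$ holds for every $\Delta>0$. By Lemmas 6 and 7, the (1+1) EA succeeds with probability
$$O\!\left(\frac1{QNk^2(\chi-\chi^*)^2}+\frac1{QN}+\frac1L\right).$$
The second claim now follows from (1). ∎

### 4.2 Analysis of Optimisation Time-Based Configurators

The first two parts of Theorem 4 are also tight in their dependence on $R$.

**Theorem 9.** *There is a constant $c>0$ for which the following hold.*

1. *For every $d\le cR$ there is a function with at most $L$ values on which some $\chi\in[\chi_0,\phi]$ finds an optimum within $\kappa$ iterations with probability at least $0.9$, while every $\chi\in\Gamma_d$ does so with probability at most $0.1$.*
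2. *Consider a configurator that chooses rates in $[\chi_0,\phi]$ and cutoff times up to $\kappa$ adaptively, and observes only the Optimisation time metric. Suppose that, on every function with at most $L$ values, it returns a $1/2$-optimal configuration for the normalised optimisation time with probability at least $2/3$. Then it needs at least $cR$ runs in the worst case.*

*Proof.* For the first claim, apply Theorem 5 with $\chi^*=\phi-\min\{1/(2d),\,\phi-\chi_0\}$. This value is at distance $\Omega(1/d)$ from the grid.

For the second, take $\lceil R\rceil$ equally spaced values $\chi^*_i$ that span $[\chi_0,\phi]$. Let $S_i(\chi)$ be the probability of finding an optimum of $\mathrm{Tally}_{\chi_i^*}$ within $\kappa$ iterations. The spacing is $\Theta(1/R)$ and $S_i\le1$, so Theorem 5 gives
$$\sum_iS_i(\chi)=O(1)\qquad\text{for every }\chi. \tag{2}$$
On the $i$-th function, the expected cost of $\chi_i^*$ is at most $0.1+1/n\le1/6$. A timeout costs 1, so every $1/2$-optimal $\chi$ satisfies $S_i(\chi)\ge1/3$.

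Suppose that the configurator makes at most $B$ runs, and fix its random choices. If every run times out, it tries a fixed sequence of at most $B$ rates $\chi^{(1)},\chi^{(2)},\dots$ and returns a fixed rate $\chi^{(0)}$. It can succeed only if one of these runs finds an optimum or $\chi^{(0)}$ is $1/2$-optimal. On the $i$-th function its success probability is therefore at most
$$3S_i(\chi^{(0)})+\sum_{j\ge1}S_i(\chi^{(j)}).$$
By (2), the average of this over $i$ is $O((B+3)/R)$. Averaging also over the random choices gives $B=\Omega(R)$. ∎

## 5 Conclusions

The resolution at which the mutation rate of the (1+1) EA can and must be tuned is set by the number of improvements. The cutoff time contributes a factor of $(\log\kappa)^{3/2}/\log\log\kappa$ and no more. This gives a rule for choosing the discretisation factor that needs no knowledge of the configuration landscape. It also shows that, with a fixed number of runs per comparison, a much finer grid makes the comparisons of ParamRLS nearly fair coin flips.

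We have not determined the exact logarithmic factors for $\kappa<L^{200}$, and we did not optimise the exponent 200. Our lower bound on the number of runs covers only the Optimisation time metric. It remains open whether configurators that inspect the fitness trace can manage with fewer runs.

## A Omitted Proofs from Section 3

Let $K$ be the transition matrix from $Z_t$ to $Z_{t+1}$. From $z=(g,x)$ the chain moves with probability $P(x,y)$ to the state $z^y$, where $z^y=(g\bot,y)$ if $f(y)=f(x)$ and $z^y=(g\,\ell(y),y)$ if $f(y)>f(x)$.

### A.1 Proof of Lemma 2

Write $S=s_t(Z_t)$ and $S'=s_{t+1}(Z_{t+1})$. Differentiate the identity $\mu_{t+1}=\mu_tK$ with respect to $\chi$, multiply by $s_{t+1}$, and sum. This gives
$$I_{t+1}=\operatorname E[SS']+U,\qquad U:=\sum_{z,z'}\mu_t(z)\,\partial_\chi K(z,z')\,s_{t+1}(z').$$
Expanding $\operatorname E[(S'-S)^2]$, we obtain
$$I_{t+1}-I_t=2U-\operatorname E[(S'-S)^2]. \tag{3}$$

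For $z=(g,x)$ and $y\neq x$ with $J(x,y)>0$, put $\Delta(x,y)=s_{t+1}(z^y)-s_{t+1}(z^x)$. The rows of $\partial_\chi K$ sum to zero, and $\partial_\chi P(x,y)=\sigma(x,y)P(x,y)$ for $y\ne x$. Therefore
$$U=\sum_g\sum_{x\ne y}J(x,y)\,\sigma(x,y)\,\Delta(x,y),$$
where the inner sum is over ordered pairs.

Given $Z_t=z=(g,x)$, the variable $S$ is constant. So the conditional expectation of $(S'-S)^2$ is at least the conditional variance of $S'$, which equals
$$\frac12\sum_{y,y'}P(x,y)P(x,y')\big(s_{t+1}(z^y)-s_{t+1}(z^{y'})\big)^2\ \ge\ \beta\sum_{y\ne x}P(x,y)\Delta(x,y)^2 .$$
The inequality keeps only the terms in which $y$ or $y'$ equals $x$. Hence (3) is at most
$$\sum_g\sum_{x\ne y}J(x,y)\big(2\sigma(x,y)\Delta(x,y)-\beta\Delta(x,y)^2\big).$$

We now group the two directions of each pair. If both flows are positive, then $f(x)=f(y)$, and so $\Delta(y,x)=-\Delta(x,y)$. Also, $\sigma$ is symmetric. Whether one flow or both are positive, the pair therefore contributes an expression of the form
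$$2\sigma\Delta\,\big(J(x,y)-J(y,x)\big)-\beta\Delta^2\big(J(x,y)+J(y,x)\big).$$
Its maximum over $\Delta\in\mathbb R$ is $\sigma^2\psi/\beta$. Summing over $t<\kappa$ and using $I_0=0$ completes the proof. ∎

### A.2 Proof of Lemma 3

If $f(x)<f(y)$, then $\psi(x,y)=J(x,y)$. These terms add up to the expected number of improvements, which is at most $L$ in both settings. It remains to treat the pairs of equal fitness.

*Each column of $K$ sums to at most 1.* Here the rows range over all pairs $(g,x)$, including those of probability zero. The column of $(g\bot,y)$ has sum
$$\sum_{x:f(x)=f(y)}P(x,y)=\sum_{x:f(x)=f(y)}P(y,x)\le1 .$$
The column of $(g\,\ell(y),y)$ has sum at most $\sum_xq(x,y)=1$.

*Imbalance increases entropy.* The bound on the columns implies $\sum_{z,z'}K(z,z')\big(\mu_{t+1}(z')-\mu_t(z)\big)\le0$. We combine this with the inequality $\alpha\ln(\alpha/\gamma)-\alpha+\gamma\ge(\sqrt\alpha-\sqrt\gamma)^2$ to obtain

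$$\begin{aligned}
\operatorname{Ent}(Z_{t+1})-\operatorname{Ent}(Z_t)&=\sum_{z,z'}K(z,z')\,\mu_t(z)\ln\frac{\mu_t(z)}{\mu_{t+1}(z')}\\
&\ge\sum_{z,z'}K(z,z')\Big(\sqrt{\mu_t(z)}-\sqrt{\mu_{t+1}(z')}\Big)^2 .
\end{aligned}\tag{4}$$

Fix $g$, and put $\omega(x)=\sqrt{\mu_t(g,x)}$ and $\omega'(x)=\sqrt{\mu_{t+1}(g\bot,x)}$. For a pair of equal fitness,
$$\psi(x,y)=q(x,y)\frac{(\omega(x)^2-\omega(y)^2)^2}{\omega(x)^2+\omega(y)^2}\le2q(x,y)\big(\omega(x)-\omega(y)\big)^2.$$
In the next display, all sums over pairs are over ordered pairs of equal fitness. The sum of $\psi$ over the corresponding unordered pairs is at most

$$\begin{aligned}
\sum_{x\ne y}q(x,y)\big(\omega(x)-\omega(y)\big)^2&\le2\sum_{x\ne y}q(x,y)\big(\omega(x)-\omega'(y)\big)^2+2\sum_y\big(\omega(y)-\omega'(y)\big)^2\\
&\le\frac2\beta\sum_{x,y}P(x,y)\big(\omega(x)-\omega'(y)\big)^2 .
\end{aligned}$$

The last step uses $P(y,y)\ge\beta$. Summing over $g$ and $t$ and applying (4), we find that the pairs of equal fitness contribute at most
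$$\frac2\beta\big(\operatorname{Ent}(Z_\kappa)-\operatorname{Ent}(Z_0)\big)\le\frac2\beta\big(D+\operatorname{Ent}(G_\kappa)\big).$$

*The history has low entropy.* In setting (A), $G_\kappa$ is equivalent to a non-decreasing sequence of $\kappa+1$ fitness values. There are at most $\binom{\kappa+L}{L-1}\le(e(\kappa+L)/L)^L$ such sequences.

In setting (B), $G_\kappa$ is equivalent to a binary sequence of length $\kappa$ with $M\le L$ ones in expectation. By subadditivity and concavity, its entropy is at most $M\ln(e\kappa/M)\le L\ln(e(\kappa+L)/L)$.

In both settings, $\operatorname{Ent}(G_\kappa)\le2L\ln\rho$. ∎

## B Omitted Proofs from Section 4

### B.1 Proof of Lemma 6

For $a\le n/4$ we have $\binom{a+k}{j+k}\le\binom{a+k}k\,a^j/j!$ and $n\lambda\le2\phi$. Hence both $A_0$ and $A_1/\big(\binom{a+k}k\lambda^k\big)$ lie between 1 and $\sum_j(2\phi)^{2j}/(j!)^2=O(1)$.

Let $\lambda_*$ be the value of $\lambda$ at $\chi^*$. At $\chi^*$, the odds $\theta/(1-\theta)=A_1/(\lambda^bA_0)$ are thus within a constant factor of
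$$F(a):=\binom{a+k}k\lambda_*^{\,k-b}.$$
Since $k\ge3b$, we have $F(k)\le4^k\lambda_*^{2k/3}<1$. Since $4k/\chi_0\le\Lambda$ and $\Lambda^k\le e^{\Lambda/2}=n^{b/2}$, we also have
$$F(\lfloor n/4\rfloor)\ge\Big(\frac{\chi_0}{4k}\Big)^k\lambda_*^{-b}\ge n^{-b/2}\Big(\frac n{2\phi}\Big)^b\ge1 .$$
Moreover, $F(a)/F(a-1)=(a+k)/a\le2$ for $a\ge k$. The least $a\ge k$ with $F(a)\ge1$ therefore satisfies $a\le n/4$ and $F(a)\le2$. For this $a$, the log-odds at $\chi^*$ are bounded in absolute value by a constant.

Every power of $\lambda$ in $A_1$ has exponent at least $k$, so $\mathrm d\ln A_1/\mathrm d\ln\lambda\ge k$. As $A_0\ge1$,
$$\frac{\mathrm d\ln A_0}{\mathrm d\ln\lambda}\le\sum_j2j\,\frac{(2\phi)^{2j}}{(j!)^2}=O(1).$$
Finally, $\mathrm d\ln\lambda/\mathrm d\chi\ge1/\phi$. Since $k\to\infty$ with $n$, the derivative of the log-odds with respect to $\chi$ is at least $(k-b-O(1))/\phi\ge k/(2\phi)$ on all of $[\chi_0,\phi]$.

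The value $\theta$ is the logistic function of the log-odds. That function is increasing, and its slope is bounded away from zero on every bounded interval. The claim follows. ∎

### B.2 Proof of Lemma 7

The algorithm only visits encodings of permitted states. Call a move between encodings *regular* if it changes exactly one counter by $\pm1$ and changes exactly one symbol of $\tau$. Call it *irregular* if it changes some counter and is not regular.

An irregular move changes at least six symbols of the word. This is clear if two counters change, or if one changes by at least 2. Otherwise the depth changes by 1, so $\tau$ changes in an odd number of symbols. That number is at least three, and three further symbols change in the counter.

Changing a symbol requires flipping all $b$ of its copies. By (1) and $m^6=O(n)$, the probability of any irregular move within $\kappa$ iterations is at most
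$$\kappa\,m^6(\phi/n)^{6b}\le n^{-0.2b}\le1/L .$$

A regular move of $v$ or $w$ changes four symbols. A regular move of $u$ changes five, because of the parity symbol. The gate must switch for a move of $v$ and must keep its number of ones otherwise. There are two possible new strings $\tau$ if the depth increases, and one if it decreases. A regular move of a given counter to a permitted state is therefore proposed with probability $2\pi_u$, $2\pi_v$ or $2\pi_w$ when the depth increases, and with half that probability when it decreases. These probabilities do not depend on the current encoding.

It remains to check which regular moves are accepted.

- From a descending state, all moves of $u$ or $v$ that keep $h\ge0$ are accepted. A move of $w$ leads to lower fitness.
- From a returning state, all moves of $w$ that keep $h\le N$ are accepted. A move of $u$ or $v$ leads to lower fitness.
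- From a terminal state, every regular move leads to lower fitness.

These are exactly the transitions of the ideal chain. The bounds $|u|,|v|\le\kappa$ cannot block any of the first $\kappa$ regular moves. The two processes can thus be coupled during the first $\kappa$ iterations until the first irregular move. ∎

### B.3 Proof of Lemma 8

In a descending phase, each move increases the depth with probability $2/3$, or with probability 1 when $h=0$. By additive drift, the phase has at most $3N$ moves in expectation.

In a returning phase, let $t_h$ be the expected number of moves needed to get from depth $h$ to depth $h-1$. Then $t_N=1$ and $t_h=3+2t_{h+1}$ for $h<N$. Hence $t_h=4\cdot2^{N-h}-3$, and the phase has at most $4\cdot2^N\le8n^b$ moves in expectation.

The expected waiting time for a move is at most $1/\pi_u$ in a descending phase and at most $1/\pi_w$ in a returning phase. We have $\pi_u\ge\beta(\chi_0/n)^{5b}$ and $\pi_w\ge\beta(\chi_0/n)^{4b}$. By (1) and $N\le n$, the expected total time is at most
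$$Q\Big(\frac{3N}{\pi_u}+\frac{8n^b}{\pi_w}\Big)\le LN\,C^b\,n^{5b}\le n^{5.1b}\le\frac\kappa{n^2}.$$

Let $\xi_1,\dots,\xi_M\in\{-1,+1\}$ be the directions of all moves made in descending phases. Then $\sum_j\xi_j=QN$ and $\operatorname E[M]\le3QN$. The direction of a move is independent of which counter it changes, and the depth depends only on the directions. Conditional on the whole sequence $\xi$, each move therefore changes $v$ independently with probability $\pi_v/(\pi_u+\pi_v)=\theta(\chi)$.

Hence $\operatorname E[V\mid\xi]=\theta(\chi)QN$, which does not depend on $\xi$, and $\operatorname{Var}(V\mid\xi)=\theta(\chi)(1-\theta(\chi))M\le M/4$. It follows that $V$ has mean $\theta(\chi)QN$ and variance at most $3QN/4$. ∎
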